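# A SHORT PROOF OF THE BI-LEVEL ORACLE PROPERTY OF COMPOSITE BRIDGE REGRESSION, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

Composite bridge regression selects groups of predictors and individual predictors within groups. Chen et al. (2016) stated its bi-level oracle property in four theorems, for full-rank designs, uncorrelated errors of finite variance and suitable rates of the tuning parameter. We derive this theory from one deterministic proposition, proved by comparing a global minimizer with two other vectors. The proposition treats both levels of selection at once and uses no first-order conditions. The error bound and group selection consistency follow under the published assumptions, the former with a smaller constant. The other two theorems are false in their printed generality. We prove within-group consistency under one further condition, which is automatic if the nonzero coefficients are fixed, or if they are bounded and the default weights are used. For the limit distribution, we find the necessary and sufficient addition to the published hypotheses.

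*Key words and phrases.* Bi-level variable selection, composite penalization, group bridge, oracle property.

## 1. Introduction.

Predictors in a regression often come in groups, and a useful group may contain useless members. In the lung imaging study of Chen et al. (2016), for example, a group records one airway feature over several generations of the airway tree, and only some generations may matter. Those authors proposed nesting one bridge penalty inside another. Their main theoretical result, the *bi-level oracle property*, says that the estimator discards the null groups, discards the null members of the other groups and is asymptotically normal on the true support. Together with an error bound, it forms their Theorems A.1–A.4.

The result belongs to a well-developed line of work. Knight and Fu (2000) studied bridge estimators in fixed dimension through weak convergence of the rescaled criterion. Huang, Horowitz and Ma (2008) allowed the dimension to grow, first establishing a convergence rate and then excluding false positives by a local comparison. Huang et al. (2009) treated the group bridge. Their selection proof combines an error bound, the Karush–Kuhn–Tucker conditions and a comparison with a truncated estimator, and their limit law uses the argmin theorem of Kim and Pollard (1990). This framework remains in use [Kim et al. (2026)]. Chen et al. (2016) state that they follow the two papers of Huang and coauthors, and defer their proofs to a supplement. We have not seen that supplement or the earlier report of Seetharaman (2013). Our comparison of methods is therefore with the framework just described, and our corrections concern the statements printed in the article.

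Here we replace the selection arguments by a single observation. If the false positives in a group are large, their penalty makes the estimator worse than the true coefficient vector. If they are small, concavity makes it profitable to delete them. The same few lines apply to null groups and to mixed groups, with or without overlap. They need no first-order conditions, no localization and no consistency of the estimator. Markov's inequality then gives both selection theorems, and Slutsky's lemma gives the limit law.

The ingredients have precedents. Our comparison with the true vector is the basic inequality of Huang et al. (2009), except that we keep the penalty paid for false positives. Deletion comparisons occur there and in Huang, Horowitz and Ma (2008). That bridge penalties forbid small nonzero entries is the lower bound theory of Chen, Xu and Ye (2010); see Cao et al. (2017) for the group bridge. Closest in spirit, Chen et al. (2014) played such a lower bound against an upper bound on the objective to control the support size. Obtaining normality from the score equation on the true support is standard [Fan and Li (2001)]. Our contribution is the single bound for both levels, and the corrections it reveals.

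Section 2 sets up the model and proves the deterministic proposition. Section 3 describes its consequences and gives counterexamples to Theorems A.3 and A.4 as printed. Section 4 concludes. The conditions and theorems are stated in Appendix A, with the numbering of Chen et al. (2016), and are deduced from the proposition in Appendix B.

## 2. Composite bridge regression and a deletion bound.

### 2.1. *Model and notation.*

Let $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$, where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_d)$ is a nonrandom $n\times d$ matrix. As in Chen et al. (2016), $\mathbf X$ has rank $d$ and standardized columns, $\|\mathbf x_k\|^2=n$, where $\|\cdot\|$ is the Euclidean norm. Write $\rho_n\le\rho_n^*$ for the extreme eigenvalues of $\boldsymbol\Sigma_n=\mathbf X'\mathbf X/n$, and $\boldsymbol\Pi$ for the orthogonal projection onto the column space of $\mathbf X$.

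The groups $A_1,\dots,A_J\subseteq\{1,\dots,d\}$ may overlap and need not cover all predictors. Fix $\mu,\gamma\in(0,1]$. Given $\lambda_n>0$ and weights $c_j>0$, the estimator $\hat{\boldsymbol\beta}$ is any (measurable) global minimizer of the continuous, coercive function

$$
L_n(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_n\sum_{j=1}^Jc_j\Big(\sum_{k\in A_j}|\beta_k|^\mu\Big)^\gamma .
$$

The default weights are $c_j=|A_j|^{1-\gamma}$. Unless stated otherwise, $d$, $\boldsymbol\beta_0$, the groups and the weights may depend on $n$.

For every $j$, put

$$
A_j^1=\{k\in A_j:\beta_{0k}\ne0\},\qquad A_j^2=A_j\setminus A_j^1,\qquad s_j=\sum_{k\in A_j^1}|\beta_{0k}|^\mu .
$$

Order the groups so that $s_j>0$ exactly when $j\le J_1$. Group $j$ is *null* if $j>J_1$, and *mixed* if $j\le J_1$ and $A_j^2\neq\varnothing$. We use three quantities from Chen et al. (2016): the overlap $c_n^*=\max_k\#\{j:k\in A_j\}$, and

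$$
\eta_n^2=\sum_{j\le J_1}c_j^2s_j^{2\gamma-2}\sum_{k\in A_j^1}|\beta_{0k}|^{2\mu-2},\qquad M_n=\frac{\lambda_n^2\eta_n^2}{n\rho_n\sigma^2d},
$$

where $\sigma^2$ is the error variance.

### 2.2. *The deletion bound.*

The cost of raising the inner sum of group $j$ from $a\ge0$ to $a+x$ is

$$
F_j(a,x)=\lambda_nc_j\{(a+x)^\gamma-a^\gamma\}.
$$

It is nonincreasing in $a$. As a function of $x\ge0$, it is increasing and concave and vanishes at $0$. Define

$$
Z=2\|\boldsymbol\Pi\boldsymbol\varepsilon\|+\lambda_n\eta_n\sqrt{\frac{c_n^*}{n\rho_n}},\qquad
\delta_n=\sqrt{\frac d{n\rho_n^*}},\qquad
\Delta_j=\frac{F_j(s_j,\delta_n^\mu)}d .
$$

Thus $d\Delta_j$ is what group $j$ charges for adding one false positive of size $\delta_n$ to the true coefficients.

**PROPOSITION 2.1.** *For every realization of $\boldsymbol\varepsilon$, every global minimizer of $L_n$ satisfies*

(i) $\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\|\le Z$;

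(ii) $\hat{\boldsymbol\beta}_{A_j^2}=\mathbf 0$ *for every $j$ such that* $\Delta_j>3(1+Z^2/d)$.

**PROOF.** Put $\mathbf h=\hat{\boldsymbol\beta}-\boldsymbol\beta_0$ and

$$
a_j=\sum_{k\in A_j^1}|\hat\beta_k|^\mu,\qquad b_j=\sum_{k\in A_j^2}|\hat\beta_k|^\mu,\qquad D=\lambda_n\sum_{j=1}^Jc_j|a_j^\gamma-s_j^\gamma| .
$$

*Comparison with the true vector.* For $t\ge0$ and $0<p\le1$, the number $t^p$ lies between $1$ and $t$. Hence

$$
|y^p-x^p|\le x^{p-1}|y-x|,\qquad x>0,\ y\ge0. \tag{2.1}
$$

Null groups contribute nothing to $D$. Applying (2.1) with $p=\gamma$ and then $p=\mu$, followed by the Cauchy–Schwarz inequality, gives

$$
D\le\lambda_n\sum_{j\le J_1}\sum_{k\in A_j^1}c_js_j^{\gamma-1}|\beta_{0k}|^{\mu-1}|h_k|
\le\lambda_n\eta_n\sqrt{c_n^*}\,\|\mathbf h\|
\le(Z-2\|\boldsymbol\Pi\boldsymbol\varepsilon\|)\|\mathbf X\mathbf h\| .
$$

The inequality $L_n(\hat{\boldsymbol\beta})\le L_n(\boldsymbol\beta_0)$ therefore yields

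$$
\|\mathbf X\mathbf h\|^2+\sum_jF_j(a_j,b_j)\le2\boldsymbol\varepsilon'\mathbf X\mathbf h+D\le Z\|\mathbf X\mathbf h\| .
$$

This proves (i), and the last two displays then give

$$
D\le Z^2,\qquad F_j(a_j,b_j)\le Z^2\quad\text{for all }j. \tag{2.2}
$$

*Comparison with the vector after deletion.* Suppose $b_j=t\delta_n^\mu$ with $t>0$. If $t\ge1$, then $F_j(a_j,\delta_n^\mu)\le Z^2$ by (2.2).

If $t<1$, let $\mathbf v$ equal $\hat{\boldsymbol\beta}$ on $A_j^2$ and zero elsewhere. Then $\|\mathbf v\|\le b_j^{1/\mu}\le t\delta_n$, so $\|\mathbf X\mathbf v\|\le t\sqrt d$. Subtracting $\mathbf v$ from $\hat{\boldsymbol\beta}$ lowers the $j$th penalty term by $F_j(a_j,b_j)$ and raises no other. Concavity, the inequality $L_n(\hat{\boldsymbol\beta})\le L_n(\hat{\boldsymbol\beta}-\mathbf v)$ and (i) give

$$
tF_j(a_j,\delta_n^\mu)\le F_j(a_j,b_j)\le2(\boldsymbol\Pi\boldsymbol\varepsilon-\mathbf X\mathbf h)'\mathbf X\mathbf v+\|\mathbf X\mathbf v\|^2\le t(3Z\sqrt d+d).
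$$

In both cases, $F_j(a_j,\delta_n^\mu)\le2Z^2+3d$.

Finally, $F_j(s_j,x)\le F_j(a_j,x)+D$. This follows from monotonicity in $a$ if $a_j\le s_j$, and from $(s_j+x)^\gamma\le(a_j+x)^\gamma$ otherwise. Thus $b_j>0$ implies $d\Delta_j\le3Z^2+3d$, which is (ii). ∎

## 3. Theoretical properties and counterexamples.

### 3.1. *Theoretical properties.*

Suppose the errors are uncorrelated, with mean zero and variance $\sigma^2$. Then $E\|\boldsymbol\Pi\boldsymbol\varepsilon\|^2=\sigma^2d$, and so

$$
EZ^2\le\sigma^2d\,(8+2c_n^*M_n). \tag{3.1}
$$

By Proposition 2.1(ii) and Markov's inequality, any nonrandom collection $\mathcal J$ of groups satisfies

$$
P\big(\hat{\boldsymbol\beta}_{A_j^2}\ne\mathbf 0\text{ for some }j\in\mathcal J\big)\le\frac{3+3\sigma^2(8+2c_n^*M_n)}{\min_{j\in\mathcal J}\Delta_j}, \tag{3.2}
$$

where an empty minimum is $+\infty$. The error bound (Theorem A.1) comes from (3.1). Group consistency (Theorem A.2) is (3.2) for the null groups, and within-group consistency (Theorem A.3) is (3.2) for the mixed groups.

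The bound also shows what the printed Theorem A.3 lacks. For $\gamma<1$, the cost $\Delta_j$ tends to zero as the signal $s_j$ grows, and the printed assumptions A1, A2, A3\* and A4 do not prevent this. Huang, Breheny and Ma (2012) described the same effect for the group bridge: a strong predictor makes it easier for the rest of its group to enter. Our condition C1 excludes it.

The printed Theorem A.4 has a different gap. Its rate condition removes the null groups, but its conclusion also requires the remaining null coefficients to be negligible at scale $n^{-1/2}$. This happens exactly when those coefficients, if there are any, are penalized and $\lambda_nn^{-\mu/2}\to\infty$. That is our condition C2.

### 3.2. *Examples.*

In all three examples, $\mathbf X'\mathbf X=n\mathbf I$, $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I)$, there is one group $A_1=\{1,\dots,d\}$, and $\beta_{0d}$ is the only zero coefficient. Assumptions A1 and A4 of Appendix A then hold.

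We first give a criterion for failure. Let $\xi=\mathbf x_d'\boldsymbol\varepsilon/\sqrt n\sim N(0,1)$. If $\hat\beta_d=0$, changing this coordinate to $\pm n^{-1/2}$ cannot lower $L_n$, so

$$
2|\xi|\le1+F_1(a_1,n^{-\mu/2}).
$$

Suppose that A2 holds and that

$$
\frac d{\lambda_nc_1s_1^\gamma}\to0,\qquad \lambda_nc_1s_1^{\gamma-1}n^{-\mu/2}\to0. \tag{3.3}
$$

The first limit, with (2.2) and (3.1), gives $a_1/s_1\to1$ in probability. The second, with (2.1), then gives $F_1(a_1,n^{-\mu/2})\to0$ in probability. Hence

$$
\limsup_nP(\hat\beta_d=0)\le P(|\xi|\le1/2)<0.4 .
$$

**EXAMPLE 1** (Default weights, a growing coefficient). Take $\mu=\gamma=1/2$, $d=2$, $c_1=\sqrt2$, $\boldsymbol\beta_0=(n^2,0)'$ and $\lambda_n=\sqrt n$. Then $s_1=n$, $M_n=n^{-3}$, and the ratio in A3\* has order $n^{1/4}$. The quantities in (3.3) have orders $n^{-1}$ and $n^{-1/4}$. All printed assumptions of Theorem A.3 hold, but within-group consistency fails.

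**EXAMPLE 2** (Bounded coefficients, unit weight). Take $\mu=1/2$, $\gamma=1/8$, $d=\lfloor\sqrt n\rfloor$, $c_1=1$, $\boldsymbol\beta_0=(1,\dots,1,0)'$ and $\lambda_n=d^{3/4}n^{1/4}\log n$. Then $s_1=d-1$, $M_n\le(d/n)^{1/2}\log^2n\to0$, and the ratio in A3\* equals $\log n$. The quantities in (3.3) are $O\{(d/n)^{1/4}\}$ and $O(d^{-1/8}\log n)$. Again the printed assumptions hold and the conclusion fails.

**EXAMPLE 3** (Fixed coefficients, a small tuning parameter). Take $\mu=\gamma=1/2$, $d=2$, $c_1=\sqrt2$, $\boldsymbol\beta_0=(1,0)'$ and $\lambda_n=n^{1/4}$. The printed hypotheses of Theorem A.4 hold, since the last ratio in (A.1) has order $n^{1/8}$. But $\lambda_nn^{-\mu/2}=1$, so the converse part of our Theorem A.4 shows that $\sqrt n\hat\beta_2$ does not tend to zero in probability.

## 4. Discussion.

Both levels of selection are controlled by one quantity, the cost $\Delta_j$ of adding a small false positive to a group. Working with this quantity shortens the proof, gives the finite-sample bound (3.2) and removes the need for assumption A4. Like the original results, ours concern global minimizers and designs with $d\le n$. They do not cover the local solutions that an iterative algorithm may return. Condition C2 is necessary as well as sufficient. For C1, we have shown that it is sufficient and cannot simply be dropped, but not that it is necessary for every design.

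## APPENDIX A: CONDITIONS AND THEOREMS

For $0<t\le1$, write

$$
R_n(t)=\frac{\lambda_n\rho_n^{1-t/2}}{d^{1-t/2}\rho_n^*n^{t/2}} .
$$

The assumptions of Chen et al. (2016) are as follows.

- **A1.** $E\boldsymbol\varepsilon=\mathbf 0$ and $\operatorname{Cov}(\boldsymbol\varepsilon)=\sigma^2\mathbf I$, with $0<\sigma^2<\infty$ fixed.
- **A2.** $c_n^*=O(1)$ and $M_n=O(1)$.
- **A3.** $\min_jc_j\ge1$ and $R_n(\mu\gamma)\to\infty$.
- **A3\*.** $\min_jc_j\ge1$ and $R_n(\mu)\to\infty$.
- **A4.** The largest eigenvalue of the matrix $\boldsymbol\Sigma_{11n}$ defined below is bounded.

Let $B_2$ be the union of the null groups and $B_1$ its complement. Split $B_1$ into the support $S$ of $\boldsymbol\beta_0$ (their $B_1^1$) and $B_1^2=B_1\setminus S$. Let $\mathbf X_1$ and $\mathbf X_{11}$ consist of the columns indexed by $B_1$ and $S$, respectively, and put $\boldsymbol\Sigma_{1n}=\mathbf X_1'\mathbf X_1/n$ and $\boldsymbol\Sigma_{11n}=\mathbf X_{11}'\mathbf X_{11}/n$. The limit theorem uses their condition (A.2), which with its accompanying provisos reads

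$$
\min_jc_j\ge1,\qquad c_n^*+\frac1{\rho_n}+\rho_n^*+\sum_{j\le J_1}c_j^2=O(1),\qquad
\frac{\lambda_n}{\sqrt n}\to\lambda_0<\infty,\qquad
\frac{\lambda_n}{d^{1-\mu\gamma/2}n^{\mu\gamma/2}}\to\infty. \tag{A.1}
$$

Our two additional conditions are the following.

- **C1.** $\min\{\Delta_j:\text{group }j\text{ is mixed}\}\to\infty$.
- **C2.** $\lambda_nn^{-\mu/2}\,I(k\in\bigcup_jA_j)\to\infty$ for every $k\in B_1^2$.

If every null coefficient lies in some group, C2 follows from the condition $\lambda_n/(d^{1-\mu/2}n^{\mu/2})\to\infty$, which Chen et al. (2016) display as (c\*) but omit from their Theorem A.4. In that case C2 also holds whenever $\mu<1$ and $\lambda_0>0$.

All four theorems hold for $0<\mu\le1$ and $0<\gamma\le1$, which includes the published ranges.

**THEOREM A.1** (Estimation error). *Under* A1,

$$
E\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le\frac{\sigma^2d}{n\rho_n}(8+2c_n^*M_n).
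$$

The published bound has $64$ in place of $2$.

**THEOREM A.2** (Selection of groups). *Under* A1, A2 *and* A3, $P(\hat{\boldsymbol\beta}_{B_2}=\mathbf 0)\to1$.

**THEOREM A.3** (Selection within groups). *Under* A1, A2 *and* A3\*, $P(\hat{\boldsymbol\beta}_{B_2}=\mathbf 0)\to1$. *If* C1 *also holds, then*

$$
P(\hat{\boldsymbol\beta}_{A_j^2}=\mathbf 0\text{ for all }j\le J_1)\to1 .
$$

*Moreover,* C1 *follows from* A3\* *whenever $s_j^{1-\gamma}/c_j$ is bounded uniformly over $n$ and the mixed groups. This is so in each of the following cases:*

(a) *the nonzero coefficients are fixed in number and value;*

(b) *$c_j=|A_j|^{1-\gamma}$ and $\max_k|\beta_{0k}|=O(1)$;*

(c) $\gamma=1$.

**THEOREM A.4** (Limit distribution). *Assume* A1 *and* (A.1). *Let $B_1$, $\boldsymbol\beta_{0B_1}$, $J_1$ and $(c_j,A_j^1)_{j\le J_1}$ be fixed. Assume that $\boldsymbol\Sigma_{1n}\to\boldsymbol\Sigma_1$ and $n^{-1/2}\mathbf X_1'\boldsymbol\varepsilon\to_d\mathbf W_1\sim N(\mathbf 0,\sigma^2\boldsymbol\Sigma_1)$, and let $\boldsymbol\Sigma_{11}$ and $\mathbf W_{11}$ be the blocks indexed by $S$. If* C2 *holds, then $\hat{\boldsymbol\beta}$ has support exactly $S$ with probability tending to one, and*

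$$
\sqrt n(\hat{\boldsymbol\beta}_S-\boldsymbol\beta_{0S})\to_d\arg\min_{\mathbf u}V_{11}(\mathbf u),
$$

*where*

$$
V_{11}(\mathbf u)=-2\mathbf u'\mathbf W_{11}+\mathbf u'\boldsymbol\Sigma_{11}\mathbf u+\mu\gamma\lambda_0\sum_{j\le J_1}c_js_j^{\gamma-1}\sum_{k\in A_j^1}u_k|\beta_{0k}|^{\mu-1}\operatorname{sgn}(\beta_{0k}).
$$

*In particular, $\sqrt n\hat{\boldsymbol\beta}_{B_2}$ and $\sqrt n\hat{\boldsymbol\beta}_{B_1^2}$ tend to zero in probability. Conversely, if* C2 *fails, then $\sqrt n\hat{\boldsymbol\beta}_{B_1^2}$ does not tend to zero in probability.*

The published statement lists only $S$, $\boldsymbol\beta_{0S}$ and $J_1$ as fixed. The other fixed quantities are implicit there, in the convergence of $\boldsymbol\Sigma_{1n}$ and in the definition of $V_{11}$.

## APPENDIX B: PROOFS

Put $\Lambda_n(t)=\lambda_n\delta_n^t/d$. Substitution gives

$$
R_n(t)=(\rho_n/\rho_n^*)^{1-t/2}\Lambda_n(t)\le\Lambda_n(t).
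$$

Standardization gives $\rho_n^*\ge1$, and $d\le n$, so $\delta_n\le1$.

**PROOF OF THEOREM A.1.** By Proposition 2.1(i), $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le Z^2/(n\rho_n)$. Apply (3.1). ∎

**PROOF OF THEOREM A.2.** A null group has $A_j^2=A_j$ and $\Delta_j=c_j\Lambda_n(\mu\gamma)\ge R_n(\mu\gamma)\to\infty$. Apply (3.2), whose numerator is bounded by A2. ∎

**PROOF OF THEOREM A.3.** Since $\delta_n\le1$, a null group has $\Delta_j\ge\Lambda_n(\mu\gamma)\ge\Lambda_n(\mu)\ge R_n(\mu)\to\infty$. Both limits now follow from (3.2).

If $s_j^{1-\gamma}/c_j\le K$, concavity and $c_j\ge1$ give

$$
\Delta_j\ge\frac{\gamma c_j\Lambda_n(\mu)}{(s_j+\delta_n^\mu)^{1-\gamma}}\ge\frac{\gamma c_j\Lambda_n(\mu)}{s_j^{1-\gamma}+1}\ge\frac{\gamma R_n(\mu)}{K+1},
$$

which proves C1. In cases (a) and (c), $s_j^{1-\gamma}$ is bounded. In case (b), $s_j^{1-\gamma}/c_j\le\max_k|\beta_{0k}|^{\mu(1-\gamma)}$. ∎

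**PROOF OF THEOREM A.4.** Since $\eta_n$ is constant, (A.1) implies A2 and A3. By Theorem A.2, $\hat{\boldsymbol\beta}_{B_2}=\mathbf 0$ with probability tending to one. On that event, $\hat{\boldsymbol\beta}_{B_1}$ is a global minimizer for the reduced problem with design $\mathbf X_1$ and groups $A_j\cap B_1$, $j\le J_1$.

The reduced problem has fixed dimension, and its eigenvalues lie in $[\rho_n,\rho_n^*]$. Its $Z$ is therefore $O_P(1)$, its $\delta_n$ has exact order $n^{-1/2}$, and each of its $\Delta_j$ has exact order $\lambda_nn^{-\mu/2}$. Proposition 2.1(i) gives $\hat{\boldsymbol\beta}_S\to\boldsymbol\beta_{0S}$ in probability, whether or not C2 holds.

*Sufficiency.* Under C2, every index in $B_1^2$ lies in a reduced group for large $n$. Proposition 2.1(ii) then shows that $\hat{\boldsymbol\beta}$ has support exactly $S$ with probability tending to one. The function

$$
Q(\mathbf z)=\sum_{j\le J_1}c_j\Big(\sum_{k\in A_j^1}|z_k|^\mu\Big)^\gamma,\qquad \mathbf z\in\mathbb R^S,
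$$

is continuously differentiable wherever no coordinate vanishes. When the support is $S$, the score equation in the coordinates of $S$ thus reads

$$
\sqrt n(\hat{\boldsymbol\beta}_S-\boldsymbol\beta_{0S})=\boldsymbol\Sigma_{11n}^{-1}\Big\{\frac{\mathbf X_{11}'\boldsymbol\varepsilon}{\sqrt n}-\frac{\lambda_n}{2\sqrt n}\nabla Q(\hat{\boldsymbol\beta}_S)\Big\}.
$$

The matrix $\boldsymbol\Sigma_1$ is positive definite by (A.1). By Slutsky's lemma, the right side converges in distribution to $\boldsymbol\Sigma_{11}^{-1}\{\mathbf W_{11}-\lambda_0\nabla Q(\boldsymbol\beta_{0S})/2\}$. This is the unique minimizer of $V_{11}$, whose last term is $\lambda_0\mathbf u'\nabla Q(\boldsymbol\beta_{0S})$.

*Necessity.* Suppose that C2 fails but $\sqrt n\hat{\boldsymbol\beta}_{B_1^2}\to\mathbf 0$ in probability. Choose $k\in B_1^2$ and pass to a subsequence on which $\lambda_nn^{-\mu/2}I(k\in\bigcup_jA_j)$ is bounded. Define $\mathbf w\in\mathbb R^d$ by

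$$
w_k=1,\qquad \mathbf w_S=-(\mathbf X_{11}'\mathbf X_{11})^{-1}\mathbf X_{11}'\mathbf x_k,
$$

with all other entries zero. Then $(\boldsymbol\Sigma_n\mathbf w)_S=\mathbf 0$, and $\mathbf w_{B_1}$ converges to a nonzero vector.

Adding $\mathbf w/\sqrt n$ to $\hat{\boldsymbol\beta}$ leaves the null groups unchanged. With probability tending to one, $|\hat\beta_l|\ge|\beta_{0l}|/2$ for all $l\in S$. On that event, for $j\le J_1$, the inner sum of group $j$ is at least $s_j/2$. By (2.1) and the subadditivity of $x^\mu$, it changes by at most a constant times $n^{-1/2}+n^{-\mu/2}I(k\in A_j)$. A second use of (2.1), with $\lambda_n=O(\sqrt n)$, bounds the change in the whole penalty by a constant $C$.

Hence $L_n(\hat{\boldsymbol\beta})\le L_n(\hat{\boldsymbol\beta}+\mathbf w/\sqrt n)$ gives, with probability tending to one,

$$
2n^{-1/2}\mathbf w'\mathbf X'\boldsymbol\varepsilon\le\mathbf w'\boldsymbol\Sigma_n\mathbf w+2\sqrt n\,\mathbf w'\boldsymbol\Sigma_n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)+C .
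$$

The first term on the right is bounded. When $\hat{\boldsymbol\beta}_{B_2}=\mathbf 0$, the second is a linear combination of the entries of $\sqrt n\hat{\boldsymbol\beta}_{B_1^2}$ with bounded coefficients, so it is $o_P(1)$. The left side has a nondegenerate normal limit, and so exceeds any given constant with positive limiting probability. This is a contradiction. ∎

## REFERENCES

CAO, Y., HUANG, J., JIAO, Y. and LIU, Y. (2017). A lower bound based smoothed quasi-Newton algorithm for group bridge penalized regression. *Comm. Statist. Simulation Comput.* **46** 4694–4707.

CHEN, K., HOFFMAN, E. A., SEETHARAMAN, I., JIAO, F., LIN, C.-L. and CHAN, K.-S. (2016). Linking lung airway structure to pulmonary function via composite bridge regression. *Ann. Appl. Stat.* **10** 1880–1906.

CHEN, X., GE, D., WANG, Z. and YE, Y. (2014). Complexity of unconstrained $L_2$-$L_p$ minimization. *Math. Program.* **143** 371–383.

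CHEN, X., XU, F. and YE, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **32** 2832–2852.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

HUANG, J., BREHENY, P. and MA, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27** 481–499.

HUANG, J., HOROWITZ, J. L. and MA, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36** 587–613.

HUANG, J., MA, S., XIE, H. and ZHANG, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96** 339–355.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

KIM, S., XIAO, L., AN, X. and LU, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. Preprint, arXiv:2608.01685.

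KNIGHT, K. and FU, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28** 1356–1378.

SEETHARAMAN, I. (2013). Consistent bi-level variable selection via composite group bridge penalized regression. Master's report, Kansas State Univ.
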